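# A Time–Space Trade-off for Phase Clocks in Smoothed Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the smoothed scheduler of Schwartzman and Sudo, an adaptive adversary chooses each interaction among $n$ agents, and with probability $p$ its choice is replaced by a uniformly random pair. Their main tool is a phase clock with $O(\log n\cdot\log(n/p))$ states whose rounds take $O(p^{-2}n\log^2 n)$ steps. We ask how far this clock can be improved.

Let $p\le n^{-\varepsilon}$ for a constant $\varepsilon>0$, and let $s,T\ge\log n$. We prove that a clock with at most $s$ states, whose rounds last more than $n/p$ and at most $Tn/p$ steps with high probability, must satisfy
$$s\,T=\Omega(\log^3 n/\log\log n).$$
In particular, rounds of $O(p^{-1}n\log n)$ steps require $\Omega(\log^2 n/\log\log n)$ states. Under the uniformly random scheduler, $O(\log\log n)$ states suffice for rounds of $O(n\log n)$ steps.

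For every $p$, given constant-factor estimates of $n$ and $p$, we also construct a clock with $O(\log(n/p)\log\log n)$ states. With high probability it runs for polynomially many rounds of $\Theta(p^{-1}n\log n\log(n/p))$ steps each. For $p=n^{-\Theta(1)}$, the two results determine the least possible $sT$ up to a factor $O((\log\log n)^2)$.

## 1 Introduction

A population protocol [AAD+06] is run by $n$ anonymous agents with small memories, which interact in pairs chosen by a scheduler. Many fast protocols divide their work into rounds by means of a *phase clock*. Each round must be long enough for information to reach everyone, and should not be much longer. The states and the round duration of the clock are inherited by every protocol built on it.

**The smoothed scheduler.** Schwartzman and Sudo [SS21] introduced a scheduler in which only a $p$-fraction of the interactions is random and an adaptive adversary controls the rest. They showed that the standard clocks can then be driven too fast, and they designed one that cannot. It has two nested counters. The first waits for a run of about $\log(n/p)$ heads, an event whose frequency is limited by the total number of steps. The second counts $\Theta(\log n)$ such runs. For polynomially small $p$, a regime they single out, this takes $\Theta(\log^2 n)$ states. Are both logarithmic factors needed?

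**Our results.** The answer depends on how fast the clock must be. We measure time in units of $n/p$ steps, in which an agent has $\Theta(1)$ random interactions. Write $s$ for the number of states and $T$ for the duration of a round. Reaching all agents takes time $\Theta(\log n)$. For $p=n^{-\Theta(1)}$ the bounds are as follows.

| | States $s$ | Round duration $T$ | Product $sT$ |
|---|---|---|---|
| [SS21] | $O(\log^2 n)$ | $O(p^{-1}\log^2 n)$ | $O(p^{-1}\log^4 n)$ |
| Theorem 13 | $O(\log n\log\log n)$ | $O(\log^2 n)$ | $O(\log^3 n\log\log n)$ |
| Corollary 7 | any $s\ge\log n$ | any $T\ge\log n$ | $\Omega(\log^3 n/\log\log n)$ |

Thus a clock with $T=O(\log n)$ needs the state count of [SS21], up to a factor $\log\log n$. If $T=O(\log^2n)$ is allowed, nearly a whole logarithmic factor can be saved. With that few states, the duration $\log^2 n$ is in turn nearly optimal.

The lower bound assumes that rounds last more than one time unit. It allows exact knowledge of $n$ and $p$, an initial leader, and an arbitrary transition function. It needs an adaptive adversary and $p\le n^{-\varepsilon}$. We match it only at the low-space end, and we leave open whether $T=O(\log n)$ is achievable with about $\log^2n$ states.

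### 1.1 Related Work

Under the uniformly random scheduler, clocks with rounds of $\Theta(n\log n)$ steps can be driven by a leader [AAE08] or a junta [GS18], or can be leaderless with $O(\log n)$ states [AAG18, BBHK22]. Recently, Gąsieniec, Grodzicki and Stachowiak [GGS26] obtained a loosely-stabilizing clock with $O(\log\log n)$ states and proved a matching lower bound. So under that scheduler, optimal time and optimal space can be had together.

Doty [Dot14] proved that constant-state protocols started from dense configurations cannot act as timers. His density argument underlies the $\Omega(\log\log n)$ bounds of [AAE+17, GGS26]. Aspnes [Asp25] showed that clocks with a fixed state set fail within polynomial time. Condon et al. [CHMT12] showed that extra copies of molecules can short-circuit chemical counters, and our adversary exploits the same phenomenon. Our induction with shrinking thresholds is in the spirit of Rackoff [Rac78]. Busch, Garncarek and Kowalski [BGK25] study clocks with Byzantine agents, a different kind of adversary. We know of no earlier superlogarithmic state lower bound for phase clocks.

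Our construction takes the run-of-heads counter from [SS21]. It splits and cancels signed powers of two, as majority protocols do [AAE+17, AAG18], to obtain an eventually accurate presence detector similar to the oracle of [FJ06].

## 2 Preliminaries

### 2.1 Population Protocols and Schedulers

A protocol has a state set $Q$ and a transition function $\delta:Q\times Q\times\{0,1\}\to Q\times Q$. The last argument is a fresh fair bit (heads or tails). A *configuration* $C$ gives the number $C(q)$ of agents in each state $q$.

In each step the adversary, knowing the past, *proposes* an ordered pair of agents. With probability $1-p$ this pair interacts. Otherwise a uniformly random ordered pair interacts, and the step is called *random*. We let the adversary use private coins, which can be fixed afterwards by averaging. We may also assume that it knows which past steps were random: when the executed pair equals its proposal, it samples this information from the conditional distribution.

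Logarithms are binary. *With high probability* (w.h.p.) means with probability $1-O(n^{-\alpha})$ for any prescribed constant $\alpha$. *Negligible* means $n^{-\Omega(1)}$.

### 2.2 Phase Clocks

We use the definitions of [SS21]. Each agent has a variable $hour$, initially $0$, which is not included in the state count. Let $R_s(i)$ be the step at which the last agent reaches hour $i$. Let $R_e(i)$ be the step at which the first agent reaches hour $i+1$, with $R_e(-1)=0$. The *length* and *stretch* of round $i$ are
$$L(i)=\max\{0,R_e(i)-R_s(i)\},\qquad S(i)=R_e(i)-R_e(i-1).$$
If the adversary always proposes the same pair, it takes $\Omega(p^{-1}n\log n)$ steps for every agent to interact. So no clock with rounds of positive length can guarantee stretch $o(p^{-1}n\log n)$.

### 2.3 Epidemics and Martingale Bounds

An epidemic among $\Omega(n)$ agents finishes in $O(p^{-1}n\log n)$ steps w.h.p. [AAE08, SS21]. Besides the inequalities of Chernoff, Azuma and Doob, we use two facts. Each follows by applying the maximal inequality to an exponential supermartingale.

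- **(F1)** A process with increments bounded by $a$ in absolute value and drift at most $-1$ ever rises by $x$ with probability $e^{-\Omega(x/a^2)}$.
- **(F2)** Let a nonnegative, nonincreasing potential start at $n^{O(1)}$. Suppose it loses an $\Omega(p/n)$ fraction in expectation in every step of a certain type, where the type is determined before the step. Then w.h.p. it is below $1$ after $O(p^{-1}n\log n)$ steps of that type.

## 3 The Lower Bound

Fix $\varepsilon\in(0,1]$, on which hidden constants may depend. Assume that $0<p\le n^{-\varepsilon}$ and
$$s,T\ge\log n,\qquad sT=o(\log^3n/\log\log n).\tag{1}$$
Only round $0$ will matter. We merge all states with positive hour into one *alarm* state, whose interactions have no effect. Increasing $s$ by one, we have $|Q|\le s$. The alarm first appears at step $\tau=L(0)=S(0)$. Set
$$g=\frac{Tn}{p},\qquad \gamma=\frac{\varepsilon}{10},\qquad k=\Big\lfloor\frac{\gamma\log n}{400}\Big\rfloor,\qquad \ell=\lceil\log^4n\rceil,\qquad \Lambda=n^{\gamma/2}.$$
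Note that $16^k\le n^{\gamma/100}$ and $sT=o(\ell)$. A configuration is *punctual* if, under every adversary, the alarm is present $g$ steps later with probability at least $1/2$.

### 3.1 Why Small, Fast Clocks Fail

The adversary looks for a *trap*, a small set of states in which it can spend steps without the protocol being able to tell. Once polynomially many agents are in a trap, it can waste $\Omega(\log n)$ time there. Doing this $O(T/\log n)$ times makes the clock late, unless the clock can also be made early.

The main task is to fill a trap quickly. The adversary can confine almost all agents to traps and to $O(s/\log n)$ other states. Because the clock must make progress even then, one of these states must become much more common. We show that this progress can be reproduced in a tiny fraction of the time, with probability $1/\mathrm{polylog}\,n$. Altogether the adversary needs $O(sT/\log^2n)$ such lucky events.

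### 3.2 Herding

Consider the random walk on $Q$ that moves from $q$ to a uniformly random one of the four entries of $\delta(q,q,0)$ and $\delta(q,q,1)$. A *trap* is a closed communicating class of this walk with fewer than $k$ states. Let $I$ be the union of the traps.

**Lemma 1.** *There is a set $Z\subseteq Q\setminus I$ with $|Z|\le 2s/k$ such that, from every state $q$, the expected time $\eta(q)$ for the walk to hit $A=Z\cup I$ is at most $k4^k$.*

*Proof.* Put into $Z$ one state from each closed class of size at least $k$. Let $d(q)$ be the length of a shortest path from $q$ to one of these states or to $I$. Divide the states with $d(q)>0$ into $k$ classes by $d(q)\bmod k$, and add a smallest class to $Z$. Every state now has a path of length at most $k$ to $A$, which the walk follows with probability at least $4^{-k}$. ∎

A *herding step* is a nonrandom step on two agents in the same state outside $A$. It lowers the sum of $\eta$ over the agents by $2$ in expectation. Any step changes this sum by $O(k4^k)$, and $pk4^k=o(1)$. Hence the sum has drift at most $-1$ while herding steps are proposed.

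A configuration is *tidy* if no two agents share a state outside $A$. We can *tidy* any configuration by herding. By Markov's inequality, except with negligible probability this takes at most $n8^k$ steps and every state of $A$ keeps at least half of its count. For the latter, note that a given agent takes part in a random step during this period with probability $O(p8^k)$.

### 3.3 Filling a Trap Quickly

For the next two lemmas, let $C$ be tidy, punctual and free of the alarm. Let $n^{3\gamma/4}\le h\le n^\gamma$ and $\emptyset\ne D\subseteq Z$, and assume
$$C(z)\ge h\quad(z\in D),\qquad C(q)<h/\ell\quad(q\in A\setminus D).\tag{2}$$
Put $H=2sh/\ell$ and $w=\lceil 2g/\ell\rceil$. Then $\ell\le HT=o(h)$.

**The reference run.** We first describe a slow execution from $C$. At any time, two agents may form the current *session*. Every other agent is *pooled* if its state is in $D$, and otherwise is *colored* with one of $1,\dots,\ell$. Initially the agents in each state outside $D$ are spread as evenly as possible over the colors. The run obeys three rules.

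1. If two agents of one color share a state outside $A$, the adversary proposes them. This herding step has their color.
2. Otherwise it proposes the session pair. If there is no session, it first opens one with two pooled agents in the same state. The $j$-th session has color $j$. A session closes after $w$ interactions, on producing the alarm, or just before a random step that involves one of its agents.
3. A random step on two pooled agents is a *root step* and gets an independent uniform color. A random step on a pooled and a colored agent is a *mixed step* and has the latter's color.

Agents that leave a step or a session in a state outside $D$ take its color. The run stops and *succeeds* when

- (a) the alarm appears, or
- (b) at least $h/\ell$ colored agents share a state in $A\setminus D$, or
- (c) for some $z\in D$, the number $c_t(z)$ of pooled agents in state $z$ reaches $\Lambda C(z)$.

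It stops and *aborts* if a random step picks two colored agents. It also aborts if it exceeds $g$ steps, $\ell$ sessions, $H$ colored agents, $10HT$ mixed steps, or $n8^k$ steps other than session interactions.

Let $b_{i,z}(t)$ be the number of agents in state $z$ that the steps and the session of color $i$ have added to the pool by step $t$, minus the number they have removed.

**Lemma 2.** *With probability at least $1/3$, the reference run succeeds and satisfies throughout*
$$\Big|\,b_{i,z}(t)-\frac{c_t(z)-C(z)}{\ell}\Big|\le \frac{C(z)}{10}\qquad\text{for all colors $i$ and all $z\in D$.}\tag{3}$$

*Proof.* As $C$ is punctual, the run exceeds $g$ steps with probability at most $1/2$. Each other cause of abortion has probability $o(1)$:

- The expected number of random steps on two colored agents is $O(TH^2/n)=o(1)$.
- A step is mixed with conditional probability at most $3pH/n$, so Chernoff's bound applies.
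- At most $\ell/2$ sessions reach $w$ interactions. In expectation at most $4T=o(\ell)$ are closed by random steps.
- In expectation there are at most $nT$ random steps. The drift of $\sum\eta$ then bounds the expected number of herding steps by $O(nTk4^k)=o(n8^k)$.
- At most $H/2+4$ colored agents have states in $A$. The number of other colored agents is at most the sum of $\eta$ over colored agents. This sum is at most $s\ell k4^k$ initially and whenever rule 1 does not apply. In a maximal period during which rule 1 applies, (F1) shows that it rises by $n^{\gamma/2}=o(H)$ with probability $e^{-n^{\Omega(1)}}$. The expected number of such periods is $O(nT)$.

It remains to show that (3) fails with negligible probability for fixed $i$ and $z$. Let $\phi(q)$ be the probability that the walk from $q$ first enters $A$ at $z$. Thus $\phi(z)=1$, and $\phi=0$ on the rest of $A$. If step $u$ is a root or herding step, let $X_u$ be the sum of $\phi$ over its two outputs minus the sum over its two inputs. Otherwise let $X_u=0$. A herding step has conditional mean $E[X_u]=0$.

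Consider $b_{j,z}$ plus the sum of $\phi$ over the agents of color $j$. It changes by $X_u$ in root and herding steps of color $j$. It changes by at most $2$ in mixed steps of color $j$ and when session $j$ opens or closes, and at no other time. Therefore
$$b_{j,z}(t)=\sum_{u\le t\text{ of color }j}X_u+e_j(t),\qquad \sum_j|e_j(t)|=O(HT).\tag{4}$$
Also $\sum_jb_{j,z}(t)=c_t(z)-C(z)$. So the difference in (3) is within $O(HT)=o(C(z))$ of
$$\Xi_t=\sum_{u\le t}\big(\mathbf 1[u\text{ has color }i]-1/\ell\big)X_u.$$
This is a martingale, because root steps have independent uniform colors and herding steps have mean zero. Its final second moment is at most $E\sum X_u^2$, which we now bound.

Let $N$ and $F$ be the totals of $\phi$ over the inputs and over the outputs of all root steps. Root steps contribute at most $2(N+F)$ to $\sum X_u^2$. Since $N$ counts inputs in state $z$, stopping rule (c) gives $E[N]=O(T\Lambda C(z))$. Summing (4) over $j$ and taking expectations gives $E[F-N]\le\Lambda C(z)+O(HT)$. Hence $E[F]=O(T\Lambda C(z))$ too.

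Now take a herding step whose inputs have $\phi$-value $a$ and whose outputs have values $a',a''$. As $E[a'+a'']=2a$,
$$E[X_u^2]\le 2E\big[(a'-a)^2+(a''-a)^2\big]=2E\big[a'^2+a''^2-2a^2\big].$$
The right side is twice the expected decrease of $\Psi$, the sum of $\phi(1-\phi)$ over the colored agents. We have $\Psi\ge0$. Its initial value plus its total increase outside herding steps is at most $F+O(HT)$. So herding steps also contribute $O(T\Lambda C(z))$ in expectation.

By Doob's inequality, $\max_t|\Xi_t|>C(z)/20$ has probability $O(T\Lambda/h)$, which is negligible. ∎

By (3), no single color overdraws the pool. The adversary can therefore execute one color and merely imagine the others.

**Lemma 3.** *There is a strategy that uses at most $6g/\ell$ steps from $C$ and achieves the following with probability $(\log n)^{-O(1)}$. Either it produces the alarm, or it reaches a tidy $C'$ with $C'(z)\ge C(z)/4$ for all $z\in D$ and with*

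- *(i) $C'(q)\ge h/\ell^3$ for some $q\in A\setminus D$, or*
- *(ii) $C'(z)\ge n^{\gamma/4}C(z)$ for some $z\in D$.*

*Proof.* A run as in Lemma 2 has a *winning* color $i$. In case (a) it is the color that produced the alarm. In case (b) it is a color owning at least $h/\ell^2$ of the agents in question. In case (c) any color will do, since (3) gives $b_{i,z}\ge2n^{\gamma/4}C(z)$.

The *record* of session $i$ consists of its starting state $z_0$ and its closing states $(q,q')$. It is blank if that session has not closed. Fix $i$ and a record such that the event

$\mathcal E$: the run is as in Lemma 2, color $i$ wins, and session $i$ has this record

has probability at least $\rho=1/(3\ell(s^3+1))$. If the record is not blank, an isolated pair started at $(z_0,z_0)$ visits $(q,q')$ within $w$ interactions with probability at least $\rho$.

*Preparation.* Skip this if the record is blank. Otherwise pick two agents in state $z_0$ and propose them until they reach $(q,q')$, for at most $2w$ steps. A given agent is touched by a random step among these $2w$ steps with probability $O(T/\ell)$. Since $sT=o(\ell)$, with probability $1-o(1)$ all of the following hold:

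- at least $w$ of the steps are nonrandom;
- the chosen pair is untouched;
- for each state, at most a tenth of the agents having that state in $C$ are touched.

These events are independent of the pair's bits, so preparation succeeds with probability at least $\rho/2$.

For each state $q''\notin D$, at least $\lceil C(q'')/\ell\rceil$ untouched agents remain. Thus every initial agent of color $i$ in the reference run can be given a real *twin* in the same state. For $z\in D$, the other untouched agents in state $z$ form the *reserve* of $z$. Its size is at least $0.9\,C(z)-2$.

*Replay.* The adversary now simulates a fresh reference run in private. It executes each herding, root or mixed step of color $i$ for real, using twins for colored agents and reserve agents for pooled ones, and it feeds the real bit into the simulation. If a proposal is replaced by a random step, it tries again. Outputs with states in $D$ join the reserves, and the others become twins. When session $i$ closes with the fixed record, the prepared pair supplies its outputs.

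Reserve agents touched by real random steps are discarded. The adversary gives up if a twin or the prepared pair is touched, or if the simulation aborts, violates (3) or produces another record. In that case we complete the simulation with private bits, so it always has the law of the reference run.

Except with negligible probability the replay takes at most $2n8^k$ steps, and we cut it off there. While (3) holds, $-C(z)/5\le b_{i,z}\le\Lambda C(z)$. So the expected number of touches of twins or the prepared pair is $O(p8^kH)$. The expected number of discards from the reserve of $z$ is $O(p8^k\Lambda C(z))$. Except with negligible probability, there are no such touches and at most $C(z)/10$ discards for each $z$. The reserve of $z$ then always has at least
$$0.8\,C(z)-2+b_{i,z}\ \ge\ C(z)/2$$
agents, so every step can be executed.

Hence with probability at least $\rho/2$ the event $\mathcal E$ occurs and the replay is faithful. Finally we tidy, which loses at most half of each count in $A$. Cases (a), (b) and (c) give the alarm, (i) and (ii) respectively. The overall probability is at least $\rho^2/5$, and the number of steps is at most $2w+3n8^k\le6g/\ell$. ∎

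Let $K=\lceil s/\log n\rceil$.

**Lemma 4.** *From every configuration there is a strategy, RUSH, that uses $O(Kg/\ell)$ steps and succeeds with probability $(\log n)^{-O(K)}$. Success means reaching a configuration that contains the alarm, or is not punctual, or has $n^{\gamma/2}$ agents in one state of a trap.*

*Proof.* Tidy the configuration, set $D=\emptyset$ and $h=n^\gamma$, and proceed in stages until success. If some $q\in A\setminus D$ has at least $h/\ell$ agents, then outcome (i) holds already. This covers the case $D=\emptyset$. Otherwise apply Lemma 3. In outcome (i), stop if $q\in I$, and add $q$ to $D$ if not. After each stage replace $h$ by $h/\ell^3$, so that all states of $D$ have at least $h$ agents.

Let $K_0=\lceil(1+5/\gamma)|Z|\rceil+1=O(K)$. By (1), $K_0\log\ell=o(\log n)$. Thus $h=n^{\gamma-o(1)}$ during the first $K_0$ stages, and the factors $4$ lost by any count multiply to $n^{o(1)}$. No count exceeds $n$, so each $z\in Z$ has outcome (ii) at most $5/\gamma$ times. It joins $D$ at most once. So if no stage fails, the process stops within $K_0$ stages. If it stops with $q\in I$, then $q$ has $n^{\gamma-o(1)}$ agents. ∎

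### 3.4 Wasting Time in a Trap

Agents kept inside a trap may still record the passage of time in their joint configuration. The adversary erases that record with a little noise.

**Lemma 5.** *Suppose that $n^{\gamma/2}$ agents share a state of a trap $Y$. There are two strategies, LONG and SHORT, whose final configurations have negligible total variation distance. SHORT uses $O(n\log n)$ steps. Except with negligible probability, LONG uses $\Omega(p^{-1}n\log n)$ steps.*

*Proof.* Let $m=\lfloor n^{\gamma/5}\rfloor$ and $r=\lceil(n\ln m)/4\rceil$. The strategies have the same opening and closing, and differ in the middle. The opening and closing use $O(n^{\gamma/2})$ steps, so we may assume that they contain no random step. A strategy that lacks the agents it needs just stops. This will have negligible probability.

*Opening.* Order $Y$, starting from the common state, so that the walk can enter each later state directly from an earlier one. Suppose each of the first $j$ states has at least $a$ agents. Let $\lfloor a/4\rfloor$ disjoint pairs in a suitable earlier state interact. By Chernoff's bound, each of the first $j+1$ states then has at least $a/10$ agents. In the end each state of $Y$ has at least $n^{\gamma/2}/10^k\ge m^2$ agents.

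*Middle.* SHORT proposes $r$ uniformly random pairs, so it performs $r$ uniform interactions. An agent avoids all of them with probability $(1-2/n)^r=\Theta(m^{-1/2})$, and these events are pairwise negatively correlated. By Chebyshev's inequality, every count in $Y$ stays above $m$ except with negligible probability.

LONG selects a *group* of $k$ agents with states in $Y$. Let $x$ be its initial count vector and $y$ its current one. Since $k>|Y|$, two members share a state. LONG proposes two members in the first such state, and their new states are again in $Y$. If a random step picks a member, an uninvolved agent with the member's former state replaces it in the group. LONG continues until $r$ random steps have occurred. Except with negligible probability this takes at least $r/(2p)$ steps.

Condition on which steps of LONG are random and on the bits of the other steps. This fixes the trajectory of $y$. If $c$ is the current configuration, then $\tilde c=c-y+x$ changes only in random steps. It evolves like the configuration of SHORT, except that the two interacting states are sampled from $c$ instead of $\tilde c$. These vectors agree outside $Y$, and $\|c-\tilde c\|_1\le2k$. While $\tilde c\ge m$ on $Y$, the Kullback–Leibler divergence between the two laws of the initiator's state is at most
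$$\sum_{q\in Y}\frac{(c(q)-\tilde c(q))^2}{n\,\tilde c(q)}\le\frac{4k^2}{nm}.$$
The responder's state, given the initiator's, contributes $O(k^2/(nm))$ in the same way.

Stop both processes if a count in $Y$ falls below $m$. By the chain rule their total divergence is $O(rk^2/(nm))$, which is negligible. By Pinsker's inequality, the final $\tilde c$ is at negligible distance from the configuration of SHORT. It remains to hide the fixed offset $y-x$.

*Closing.* For each $q\in Y$, draw an independent Poisson number of mean $m/4$, and select that many disjoint pairs in state $q$. Let every selected pair interact once. This adds $\mathbf G\xi$ to the configuration. Here the $2|Y|$ columns of $\mathbf G$ are the effects of the transitions $\delta(q,q,b)$ on the counts, and $\xi$ has independent Poisson entries of mean $m/8$.

By construction $y-x=\mathbf Gu$ for an integer vector $u$. We claim that $u$ can be chosen with $\|u\|_1\le8^k$. This is clear if $\mathbf G=0$. Otherwise choose a column basis and a nonzero maximal minor $d$ of it. Columns have Euclidean norm at most $\sqrt8$, so $|d|\le8^{k/2}$ by Hadamard's inequality. By Cramer's rule, $d$ times any column is an integer combination of the basis. So we may reduce all nonbasic entries of $u$ into $[0,|d|)$. The basic entries then represent a vector of norm $O(k|d|)$, and Cramer's rule bounds each by $O(k8^{k/2})$. This proves the claim for large $n$.

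Shifting an entry of $\xi$ by one changes its law by $O(m^{-1/2})$ in total variation. Hence $\xi+u$ and $\xi$ are at distance $O(8^km^{-1/2})$, which is negligible. LONG ends at $\tilde c+\mathbf G(\xi+u)$, and the lemma follows. ∎

### 3.5 The Trade-off

**Theorem 6.** *Let $p\le n^{-\varepsilon}$ and let $s,T$ satisfy (1). For every protocol with at most $s$ states of hour $0$, and every initial configuration of such states, some adaptive adversary achieves*
$$\Pr\big[L(0)\le n/p\ \text{ or }\ S(0)>Tn/p\big]\ \ge\ (\log n)^{-O(sT/\log^2n)}\ =\ n^{-o(1)}.$$

*Proof.* Let $\pi$ be the supremum of this probability over all adversaries. Choose $J=O(T/\log n)$ so that $J$ executions of LONG take more than $g$ steps except with negligible probability.

The *fast* adversary repeats the block "RUSH, then SHORT" $J$ times. The *slow* adversary uses LONG in place of SHORT. Both stop early if RUSH fails, or if RUSH ends with the alarm or in a configuration that is not punctual. Up to renaming agents, each strategy depends only on the configuration in which it starts. By Lemma 5 we can therefore couple the two executions so that, except with negligible probability, their configurations agree at the end of every strategy.

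With probability $(\log n)^{-O(JK)}$, no RUSH of the fast adversary fails. Then one of three events occurs.

1. *The alarm appears.* The fast adversary uses $O(JKg/\ell+Jn\log n)$ steps. This is less than $n/p$, because $JK=O(sT/\log^2n)=o(\log n)$ and $T\le\log^2n$. So this event has probability at most $\pi$.
2. *A configuration that is not punctual is reached.* From there some adversary avoids the alarm for $g$ more steps with probability above $1/2$. So this event has probability at most $2\pi$.
3. *All $J$ blocks finish without the alarm.* Then, except with negligible probability, the slow adversary runs for more than $g$ steps without the alarm. So this event has probability at most $\pi+n^{-\Omega(1)}$.

Hence $(\log n)^{-O(JK)}\le4\pi+n^{-\Omega(1)}$. By (1) the left side is $n^{-o(1)}$, so the last term can be absorbed. ∎

**Corollary 7.** *Let $p\le n^{-\varepsilon}$ and $s,T\ge\log n$. Suppose a clock with at most $s$ states satisfies $L(0)>n/p$ and $S(0)\le Tn/p$ with probability $1-n^{-\Omega(1)}$ against every adaptive adversary. Then $sT=\Omega(\log^3n/\log\log n)$.*

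*Proof.* Otherwise (1) holds along a subsequence of population sizes, and Theorem 6 applies along it. ∎

Both statements also cover the variant of [SS21] in which the only extra randomness is the initiator–responder order, since the random bit can be used to swap the two roles.

## 4 A Phase Clock with Few States

In this section $p\in(0,1]$ is arbitrary. As in [SS21], the agents know $n$ and $p$ up to constant factors.

### 4.1 Why Separating the Counters Fails

The obvious way to save states is to let some agents count heads while others carry the number of successful runs. But then the adversary can keep proposing two carriers. Only random steps would drive the clock, which slows it by a factor $1/p$.

We therefore keep the count on a few *tokens*, and broadcast it only while it is being handed to a new token. At other times, every pair either contains an agent that counts heads or consists of two tokens, which then merge. Broadcasts are switched on and off by nearly conserved charges, so the adversary can distort the switch only temporarily.

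### 4.2 Our Algorithm

We choose the parameters in the following order.

- $M=\Theta(\log n)$ with a large constant, and $\mu=100M$.
- $W$ is a power of two with $8n\le W=O(n)$.
- $B=\Theta(\log n)$ is a power of two with $8\mu W/B\le n/100$.
- $\Delta=\Theta(p^{-1}n\log(n/p))$ with a large constant.
- $\kappa$ is the least integer with $2^\kappa\ge10^8\Delta$. For large $n$, $\kappa\le2\log(n/p)$.

On entering an hour, an agent forgets everything else and draws one of six roles using three bits, each role having probability at least $1/8$. The roles are *host*, *relay*, and *$c$-cell* for each *class* $c\in\{0,1,2,\mathsf{old}\}$. The classes $0,1,2$ are *young*, and arithmetic on them is modulo $3$.

**Charges.** A $c$-charge is a number $\pm2^j$ with $1\le2^j\le W$. A $c$-cell is empty or holds a $c$-charge, initially $-4$. A host starts empty and can hold one charge or one token. Charges obey these rules.

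- **(C1)** If a charge $x$ with $|x|>B$ meets an empty host, both agents get $x/2$.
- **(C2)** If a $c$-charge $x$ with $2\le|x|\le B$ meets an empty $c$-cell, both agents get $x/2$.
- **(C3)** Suppose $c$-charges $x,y$ of opposite signs meet, with $|y|\le|x|\le B$. If $|x|=|y|$, both vanish. Otherwise both agents get $x/2$, and the initiator then discards its charge with probability $2|y/x|$. It decides this by drawing bits, discarding if $\log|x/(2y)|$ heads come before the first tail.

Rule (C3) preserves the total charge in expectation.

**Tokens.** A live token has a class and an integer value, which is odd if the token is young and even if it is old. On entering class $c$ it owes a *deposit* of a $c$-charge $+W$. On leaving that class it owes a $c$-charge $-W$. It pays a deposit by placing it on an empty host. A dead token disappears once it has paid. A relay has a value, initially $0$, and one sign for each class, initially negative.

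- **(T1)** A young token of class $c$ that meets a positive $(c+1)$-cell *ages*: it becomes old and adds $1$ to its value.
- **(T2)** A relay that meets a nonempty $c$-cell copies its sign. The relay is *open* if its signs for $\mathsf{old}$ and for some young class are positive. Otherwise its value is set to $0$. An open relay copies any larger value from a relay or live token that it meets.
- **(T3)** Suppose a live token meets a relay with a larger value $v$. If the token is old, it dies. If it is young, it takes the least odd value that is at least $v$.
- **(T4)** When two live tokens meet, one dies. Old loses to young, young class $c$ loses to $c+1$, and within a class the responder loses. The survivor takes the least value of its parity that exceeds both values.

When a token's value reaches $M$ or more, its host enters the next hour.

**Counting heads.** An agent is *busy* if it is drawing bits, is a winner (defined below), holds a token, holds a charge of magnitude above $B$, or is a relay with positive value. All other agents are *idle*. Only idle agents have the variable $second$, which starts at $0$. The term "empty host" refers only to idle hosts.

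> **Algorithm 1: one interaction**
>
> 1. If the hours differ, the agent that is behind enters the larger hour. Stop.
> 2. The *player* is the first of (initiator, responder) that is idle or drawing, if there is one.
> 3. If the player is drawing, give the random bit to its draw. Stop.
> 4. On heads, the player increments $second$. If this reaches $\kappa$, the player becomes a *winner*. Stop.
> 5. On tails, the player sets $second$ to $0$. Then, unless an agent is drawing, apply the rules for charges, tokens and winners. They also apply when there is no player.

A winner draws a young class using two bits, each class having probability at least $1/4$. It waits for an empty host, creates there a token of that class with value $1$ (a *birth*), and becomes idle again. Meanwhile it keeps its data and takes part in no other charge or token rule.

Idle agents need $O(\kappa\log B)$ states, and busy agents need $O(\log n+\log^2B)$. The total is $O(\log(n/p)\log\log n)$.

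### 4.3 Analysis

Fix a round $i$, condition on the history up to $R_e(i-1)$, and count steps from there. Put $g=\mu2^\kappa$. All statements concern the period until step $g$ or the end of the round, whichever comes first. W.h.p., after $O(p^{-1}n\log n)$ steps all agents are in hour $i$ and have roles, and each role has at least $n/10$ agents.

A *game* starts when an idle agent with $second=0$ is the player. It ends at that agent's first tail as player, or with a win. No game is interrupted: the rules make an idle agent busy only if it is the player and its game has just ended.

For the analysis, attach to each step an independent hidden string of $\kappa$ bits. If a game starts at that step, it takes its bits from this string. Call the step *lucky* if the string is all heads. Steps are lucky independently with probability $2^{-\kappa}$, and distinct wins come from distinct lucky steps. W.h.p. at most $2\mu$ of the first $g$ steps are lucky. Random steps alone ensure that, w.h.p., a game started at a lucky step is won within $\Delta$ steps.

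**Lower bounding $L(i)$.** Let $V$ be the largest value of a live token or relay.

**Lemma 8.** *$V$ never decreases, and once it is positive, some live token has value $V$. When a token dies, $V$ exceeds its value. After $N$ wins, $V\le4N+1$.*

*Proof.* Relays only copy existing values, and a token dies only if a larger value exists or is created at that moment. This gives the first two claims by induction. The number $\lfloor V/2\rfloor$ can grow only in (T1) and (T4), and then by at most one. Each win leads to at most one aging and one death. ∎

**Lemma 9.** *W.h.p., $L(i)=\Omega(M\Delta)$.*

*Proof.* W.h.p. fewer than $M/5$ of the first $M2^\kappa/10$ steps are lucky. By Lemma 8, $V<M$ during these steps. All agents reach hour $i$ within the first $\Delta$ of them. ∎

**Upper bounding $S(i)$.** An *event* is the start of the round, a win, a birth, an aging or a death. W.h.p. there are at most $9\mu$ events and $8\mu$ deposits. Each deposit occupies at most $W/B$ hosts through (C1). So at most $n/100$ hosts hold charges, and once roles are drawn, $\Omega(n)$ hosts are always empty. The total magnitude of all initial and deposited charges is $O(n\log n)$. This also bounds the number of halvings, and hence the number of draws in (C3).

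Let $N_c$ be the number of live tokens of class $c$. The *right sign* for $c$ is positive if $N_c\ge1$ and negative otherwise.

**Lemma 10.** *W.h.p., within $O(p^{-1}n\log n)$ steps of any event, either another event occurs or the following happens. All winners, unpaid deposits, draws, charges of magnitude above $B$ and charges of the wrong sign disappear. After that, every relay and live token meets a nonempty cell of every class on tails.*

*Proof.* Suppose no further event occurs. A winner would cause a birth within the stated time w.h.p., so there is none. Deposits are paid within the same time bound. The splitting trees of (C1) have $O(n)$ branches of length $O(\log n)$, and each branch advances with probability $\Omega(p/n)$ per step. So w.h.p. all magnitudes are at most $B$ after $O(p^{-1}n\log n)$ steps.

Fix $c$, and let $m_c\ge n/10$ be the number of $c$-cells. Sample the outcome of each draw in (C3) when the draw begins, and consider the sum of the $c$-charges that pending draws will not discard. Over the whole round, (C3) changes this sum by $O(n\log n)$ martingale differences of size at most $B$. By Azuma's inequality, w.h.p. the sum equals
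$$N_cW-4m_c\pm n^{2/3}$$
whenever all deposits are paid. This has the right sign and magnitude at least $3m_c$. Fewer than $2m_c$ agents hold $c$-charges, so some charge of the right sign has magnitude at least $2$.

Give a charge $x$ the weight $x^2$, or $\frac32x^2$ if its holder is drawing. Let $P$ be the total weight of the $c$-charges of the right sign and magnitude at least $2$. Let $P'$ be the total weight of the $c$-charges of the wrong sign. A halving replaces weight $x^2$ by at most $\frac58x^2$, and the end of a draw removes at least a third of a weight. So $P$ and $P'$ are nonincreasing, and $P\ge1$ always. Before each step, at least one of three conditions holds.

1. *A third of the $c$-cells are drawing.* Then a draw ends with probability $\Omega(p)$. W.h.p. there are $O(p^{-1}n\log n)$ such steps.
2. *A third of the $c$-cells are not drawing and are empty or of the wrong sign.* Then each charge counted in $P$ loses at least a third of its weight with probability $\Omega(p/n)$. By (F2) and $P\ge1$, w.h.p. there are $O(p^{-1}n\log n)$ such steps.
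3. *A third of the $c$-cells are not drawing and have the right sign.* Then each charge counted in $P'$ loses at least a third of its weight with probability $\Omega(p/n)$.

So all but $O(p^{-1}n\log n)$ steps satisfy condition 3. By (F2), $P'=0$ after $O(p^{-1}n\log n)$ such steps, and then no new draws begin. After as many again, w.h.p. all draws have ended and the stated meetings have occurred. ∎

Call a configuration *calm* if the only busy agents hold live tokens, these tokens have a single class and owe nothing, and all charges and relay signs are right. In a calm configuration no relay is open and (C3) never applies. So the population stays calm until the next event.

**Lemma 11.** *W.h.p., within $\Delta$ steps of every event there is another event or a calm configuration.*

*Proof.* Apply Lemma 10 and suppose no event occurs. Of any two young classes, one is the successor of the other. If both were present, (T1) would cause an aging.

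Suppose old and young tokens were both present. Then all relays would become open and stay open. An epidemic would bring the value $V$ to a young token, which would then have an odd value at least $V$. A second epidemic would bring this value to an old token, whose value is even and at most $V$. That token would die. W.h.p. all this takes $O(p^{-1}n\log n)$ steps.

Hence the live tokens have a single class. All relay signs are right, so all relays have value $0$, and the configuration is calm. ∎

**Lemma 12.** *W.h.p., $S(i)\le g$.*

*Proof.* Suppose the round has not ended by step $g$. Each estimate below holds w.h.p.

*There are many wins.* By Lemma 11, at most $9\mu\Delta<g/100$ steps start in a configuration that is not calm. At least $0.45g$ of the first $g-\Delta$ steps show tails. A tail in a calm configuration ends a game or, if both agents hold tokens, causes a death. So at least $g/3$ games start by step $g-\Delta$. The strings of successive games are independent and uniform, so at least $\mu/4$ of these games are lucky. Thus there are at least $\mu/4$ wins by step $g$.

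*Most wins are separated by calm configurations.* Call the gap between two consecutive wins *good* if it contains a calm configuration, and *bad* otherwise. By Lemma 11, a bad gap longer than $10^4\Delta$ contains at least $10^4-1$ events. So there are at most $\mu/1000$ of these.

A gap of length at most $10^4\Delta$ begins with a win whose lucky step is within $(10^4+1)\Delta$ of another lucky step. The spacings between lucky steps are independent, and each is this short with probability below $2\cdot10^{-4}$. So at most $\mu/1000$ of the first $2\mu$ spacings are this short, and they account for at most $\mu/500$ wins. In total, fewer than $\mu/100$ gaps are bad.

*Many wins increase $V$.* Consider a win preceded by a good gap, and the first calm configuration of that gap. The *target* of the win is $c+1$ if the tokens there have the young class $c$, and $0$ otherwise. The winner draws its class with fresh bits, so it hits the target with conditional probability at least $1/4$. At least $\mu/5$ wins are preceded by good gaps, so at least $\mu/25$ hit their targets. At least $\mu/50$ of those are also followed by good gaps.

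Take such a win, with target $t$. In the preceding calm configuration all $(t+1)$-charges are negative, and no $(t+1)$-charge is deposited before the next win. So the new token does not age in this period. Every other token is old or of class $t-1$, so the new token also survives every application of (T4). In the calm configuration of the following gap, it is therefore the only token.

If there was a token at the time of the win, then the one with value $V$ has died, and $V$ has increased by Lemma 8. If there was none, $V$ has increased from $0$. Thus $V\ge\mu/50=2M$ by step $g$, a contradiction. ∎

Since $g=\Theta(M\Delta)$, Lemmas 9 and 12 give our second main result.

**Theorem 13.** *Let $p\in(0,1]$, and let the agents know $n$ and $p$ up to constant factors. Algorithm 1 starts all agents in the same state and uses $O(\log(n/p)\log\log n)$ states besides the hour. Against every adaptive adversary, and conditioned on any history in which hour $i$ has just appeared, w.h.p.*
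$$L(i)=\Omega\big(p^{-1}n\log n\log(n/p)\big)\quad\text{and}\quad S(i)=O\big(p^{-1}n\log n\log(n/p)\big).$$
*In particular, for any prescribed constant $a$, these bounds hold w.h.p. for all of the first $n^a$ rounds.*

For $p=n^{-\Theta(1)}$ this clock has $sT=O(\log^3n\log\log n)$, within a factor $O((\log\log n)^2)$ of Corollary 7.
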